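# The Rate of Convergence of Nested Value Iteration in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies value iteration in finitely nested interactive POMDPs (I-POMDPs) when no level of the nesting is solved exactly. The known convergence theorem takes the exact infinite-horizon policies of all lower-level models as given. We remove this assumption. After an arbitrarily small random perturbation of the modeled agents' rewards, $n$ iterations at every level of an $l$-level I-POMDP have expected error $O(\gamma^{\alpha^l n})$, where $\gamma$ is the discount factor and $\alpha<1$ is explicit. A corresponding bound holds for other approximate solvers. For finitely supported beliefs the exponent $\alpha$ is the best possible, for every discount factor and every level. The perturbation is periodic in time, and we determine exactly which periods suffice. It cannot be omitted: approximating the value of an unperturbed $l$-level I-POMDP is as hard as the $l$-th iterate of the halting problem.

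## 1. Introduction

Interactive POMDPs (Gmytrasiewicz & Doshi, 2005) describe an agent that predicts another agent by solving models of it. These models may contain models of the first agent, and so on, down to ordinary POMDPs at level 0. The main theorem of Gmytrasiewicz and Doshi states that value iteration converges in a finitely nested I-POMDP, with error $O(\gamma^n)$ after $n$ iterations.

The backup operator in that theorem contains the other agent's exact action probabilities. Under the discounted infinite-horizon criterion, all lower-level problems must therefore be solved completely before the first backup at the top. An implementation can only run finitely many iterations at each level. We call this procedure **nested value iteration**. It is not covered by the contraction argument, because a small error in one agent's values can change its action, and so cause a large error one level up.

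We prove that nested value iteration converges geometrically once the modeled agents' rewards are slightly perturbed. The idea is to track the first time at which an approximate policy departs from the exact one. Random rewards make early near-ties unlikely, and discounting makes late mistakes cheap. Each level turns an error $x$ into an error of order $x^\alpha$, so accuracy $\epsilon$ is reached after $O(\alpha^{-l}\log(1/\epsilon))$ iterations. If the observations are noisy and the agents are slightly uncertain about each other's rewards, the bound is deterministic and uniform over beliefs.

Three further results show that this theorem is tight. The exponent cannot be raised, so the single-agent rate $\gamma^n$ is really lost. The condition on the period of the perturbation cannot be weakened. Finally, without a perturbation no algorithm approximates the value, even at level 1. Thus the assertion of Gmytrasiewicz and Doshi that approximately optimal plans are computable fails for infinite-horizon models under their tie-breaking rule.

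Section 2 discusses earlier work, and Section 3 recalls I-POMDPs. Section 4 defines solvers and perturbations. Section 5 gives the convergence theorem and Section 6 its limits. Section 7 applies the theorem to the tiger game, and Section 8 concludes. The proofs are collected in the Appendix.

## 2. Related Work

The passage of errors between levels is a recognized obstacle. Doshi and Gmytrasiewicz (2009) bound the error of a sampling method for singly nested I-POMDPs. For deeper nesting they note that useful bounds seem hard to obtain, since a slightly wrong belief can produce a very wrong action. Zeng and Doshi (2012) bound the error of merging similar models provided the lower levels are solved exactly, and report that they cannot usefully bound it otherwise. Hoang and Low (2013) bound the loss in a simplified framework in terms of an assumed error in predicting the other agent. We bound the prediction error itself, at every depth. Our result applies to any solver meeting Definition 2, and we do not analyze those particular algorithms.

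Removing ties by payoff noise goes back to Harsanyi (1973). Our use of it is a smoothed analysis (Spielman & Teng, 2004), and Lemma 1 is an isolation argument of the kind used by Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Farahmand (2011) uses gaps between action values to sharpen single-agent error bounds.

On the side of computability, exact threshold questions for discounted POMDPs are undecidable (Madani, Hanks, & Condon, 2003), although the value can be approximated by truncation. Computable strategies may lack computable best responses (Nachbar & Zame, 1996). Leike and Hutter (2015) give upper bounds in which resolving ties costs one level of the arithmetical hierarchy, and Theorem 4(a) iterates that observation. Our matching lower bound concerns approximate values, finite models and every level. Its base case uses the classical encoding of polynomials by weighted and probabilistic automata (Turakainen, 1969; Salomaa & Soittola, 1978).

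## 3. Background: Finitely Nested I-POMDPs

There are two agents, $i$ and $j$. The sets $S$ of physical states, $A_i,A_j$ of actions and $\Omega_i,\Omega_j$ of observations are finite. All intentional models maximize expected reward over an infinite horizon with discount factor $\gamma\in(0,1)$.

A *type* $\theta=\langle b,T,O,R\rangle$ consists of a belief and a *frame* of transition, observation and reward functions. Rewards depend on the physical state and the joint action, and are bounded in absolute value by $R_{max}$. A type of level 0 is a POMDP. At level $l\ge1$, the belief $b$ is a Borel probability distribution over pairs $(s,m)$. Here $m$ is a *model* of the other agent, which is either a type of lower level or a subintentional model with a fixed policy. The *hierarchy* of $\theta$ consists of $\theta$ and the types nested in it.

### 3.1 Solutions

We describe solutions in terms of histories. A history of length $t$ lists an agent's first $t$ actions and the observations that followed them. Each model $m$ has a policy $\pi_m$, which maps histories to distributions over actions.

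A type $\theta$ expects the following process. First $(s,m)$ is drawn from $b$. Then the other agent acts by $\pi_m$, the state moves by $T$, and the agents receive observations by $O$ and by the observation function of $m$. The I-POMDP belief update is Bayes' rule for this process.

A history is *possible* if its observations have positive probability when its actions are played. For a possible history $h$, let $Q_\theta(h,a)$ be the optimal expected return after $h$ when the next action is $a$, discounted from the current time. Let $U(\theta)=\max_a Q_\theta(\emptyset,a)$.

Following Gmytrasiewicz and Doshi (2005), $\pi_\theta(\cdot\mid h)$ is uniform on the actions maximizing $Q_\theta(h,\cdot)$. At impossible histories, where the update is undefined, we take it to be uniform on all actions.

**Definition 1 (Nested Value Iteration).** *Define $\pi^n_\theta$ and $U^n(\theta)$ in the same way, level by level, counting only the rewards at times $0,\dots,n-1$ and using $\pi^n_m$ in place of $\pi_m$ for intentional $m$. From time $n$ on, $\pi^n_\theta$ is uniform.*

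This is the result of $n$ backups at every level, with all agents having the same number of steps to go. It is the computation used in the examples of Gmytrasiewicz and Doshi.

### 3.2 Example: An Oscillating Model

Let $j$ be of level 0, and let only its first action matter. Action 0 yields nothing. Action 1 yields $-\gamma/(1+\gamma)$ at once and $(-1)^{t+1}$ at each time $t\ge1$. Its return over $n$ steps is

$$-\frac{\gamma}{1+\gamma}+\sum_{t=1}^{n-1}(-1)^{t+1}\gamma^t=\frac{(-\gamma)^n}{1+\gamma}. \tag{1}$$

Agent $i$ is certain of this model, and its only reward is 1 at time 0 if $j$ plays 1. Then $U=1/2$, while $U^n$ alternates between 0 and 1. Some hypothesis is therefore needed for convergence.

## 4. Solvers and Perturbed Frames

Fix a period $d\ge1$ and a size $\sigma>0$, and put $W=(R_{max}+\sigma)/(1-\gamma)$. A *bonus* $c$ adds $c(t\bmod d,a)\in[-\sigma,\sigma]$ to an agent's reward when it plays $a$ at time $t$. The result is again a stationary I-POMDP, with a counter modulo $d$ in the state. All returns lie in $[-W,W]$.

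**Definition 2 (Solver).** *A solver is a Borel map assigning a policy $\pi'_\theta$ to each type. Subintentional models keep their policies. Write $Q'_\theta$ and $U'(\theta)$ for the optimal infinite-horizon values against the policies $\pi'_m$. The solver has accuracy $\eta\in(0,1]$ if, at every history $h$ of length $t$ that is possible against these policies, $\pi'_\theta$ uses only actions $a$ with*

$$Q'_\theta(h,a)\ \ge\ \max_{a'}Q'_\theta(h,a')-2W\eta\gamma^{-t}, \tag{2}$$

*and $\pi'_\theta$ is uniform at all other histories.*

Each level is thus only asked to respond nearly optimally to what was computed below it. Truncation at time $n$ changes a return from time $t\le n$ by at most $W\gamma^{n-t}$. Hence nested value iteration has accuracy $\gamma^n$, Eq. 2 being vacuous for $t\ge n$.

**Definition 3 (Perturbation).** *A random bonus has independent entries, uniform on $[-\sigma,\sigma]$. We perturb a type of level $l$ in one of two ways, leaving its own reward unchanged.*

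- ***Common bonuses.*** *Independent random bonuses $c_0,\dots,c_{l-1}$ are drawn. Every nested type of level $k$ receives $c_k$, and the types modeling it know $c_k$.*
- ***Private bonuses.*** *Every nested type receives its own independent random bonus. It knows this bonus, while a type modeling it knows only the distribution.*

Common bonuses produce a random I-POMDP. Private bonuses produce a single I-POMDP whose beliefs are spread over nearby reward functions.

We assume that the unperturbed hierarchy satisfies one of two conditions.

**Finite Support (FS):** Each belief is supported on at most $N$ models. In this case we set $p=1$.

**Positive Observations (PO):** All observation probabilities of all types are at least $p>0$. Beliefs are arbitrary, and we set $N=1$.

Finally, call two possible histories of equal length *equivalent* for a type if they give the same $Q(h,\cdot)$ whatever that type's own bonus. Histories of equal length that lead to the same belief are equivalent.

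**Definition 4 (Branching).** *A perturbed hierarchy has branching $(J,K)$, where $J\ge1$ and $K\ge2$, if each nested type almost surely has at most $JK^t$ equivalence classes of length $t$, for every $t$.*

The *default branching*, $J=1$ and $K=\max\{2,|A_i||\Omega_i|,|A_j||\Omega_j|\}$, is always valid.

## 5. Convergence of Nested Value Iteration

In this section we assume $\gamma^d<1/2$. Every $\gamma$ admits such a period, and $d=1$ suffices if $\gamma<1/2$. Put $A_{max}=\max\{|A_i|,|A_j|\}$ and

$$\Delta=\frac{1-2\gamma^d}{1-\gamma^d},\qquad \alpha=\frac{\log(1/\gamma)}{\log(K/(p\gamma))},\qquad C=\left(\frac{18\,WJNA_{max}^2}{\sigma\Delta}\right)^{1/(1-\alpha)}. \tag{3}$$

The first lemma says that near-ties are unlikely.

**Lemma 1 (Separation).** *Fix a type and the policies of its models, and give the type a random bonus. For every possible history $h$, actions $a\ne a'$ and $x\ge0$,*
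$$\Pr\big(|Q(h,a)-Q(h,a')|\le x\big)\le \frac{x}{\sigma\Delta}.$$

The second says that late mistakes have little effect. Given a solver, let $\tau_m$ be the least length of a history at which $\pi'_m$ and $\pi_m$ differ, or $\infty$ if there is none. For a type $\theta$ with belief $b$, define

$$X_\theta=\sum_{m\text{ in the support of }b}\gamma^{\tau_m}\quad\text{under FS},\qquad X_\theta=\int\gamma^{\tau_m}\,db\quad\text{under PO}.$$

At level 0 put $X_\theta=0$.

**Lemma 2 (Stability).** *(a) The expected return of any plan of $\theta$, over any horizon, changes by at most $2WX_\theta$ when the policies $\pi_m$ are replaced by $\pi'_m$.*

*(b) If $X_\theta<\gamma^t$, the same histories of length $t$ are possible in both cases, and at each of them*
$$|Q'_\theta(h,a)-Q_\theta(h,a)|\le3WX_\theta(p\gamma)^{-t}.$$

Applying the two lemmas alternately, from level 0 upward, gives our main result.

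**Theorem 1 (Convergence).** *Let $\gamma^d<1/2$ and $\sigma>0$. Let $\theta$ be a type of level $l$, perturbed by common bonuses under FS or PO, or by private bonuses under PO, with branching $(J,K)$. Every solver of accuracy $\eta$ satisfies*

$$E\,|U'(\theta)-U(\theta)|\le 2WNC\,\eta^{\alpha^l}. \tag{4}$$

*Nested value iteration satisfies*

$$E\,|U^n(\theta)-U(\theta)|\le 3WNC\,\gamma^{\alpha^l n}, \tag{5}$$

*and the expected loss of the plan $\pi^n_\theta$ against the exact policies is at most twice this bound. With private bonuses these quantities are not random, so the bounds hold uniformly over all such types.*

At level 0 this is the usual rate $\gamma^n$. The constant depends neither on $l$ nor on the number of states. By Markov's inequality, the error is at most $\epsilon$ with probability at least $1-\delta$ once

$$n\ \ge\ \alpha^{-l}\,\frac{\log(3WNC/(\epsilon\delta))}{\log(1/\gamma)}. \tag{6}$$

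The size $\sigma$ of the perturbation enters Eq. 6 only through a logarithm. The limit $U(\theta)$ is the value of the perturbed problem, which need not be close to that of the original one.

**Corollary 1 (Almost All Rewards).** *Assume FS or PO, and use the default branching. If $\gamma^d<1/2$, then $|U^n-U|=O(n^2\gamma^{\alpha^ln})$ for Lebesgue-almost all common bonuses. If $\gamma<1/2$ and the hierarchy uses finitely many reward tables, none at two different levels, then the same holds without bonuses for almost every choice of these tables.*

## 6. Limits of Convergence

### 6.1 The Rate

An agent can steer the belief of the agent it models toward a point of indifference. A chain of such agents shows that the loss at each level in Theorem 1 does occur.

**Theorem 2 (Optimal Exponent).** *Let $\gamma\in(0,1)$, let $d,l\ge1$ and $K\ge2$ be integers, and let $\alpha'>\log(1/\gamma)/\log(K/\gamma)$. There is a type of level $l$ satisfying FS with $N=1$ such that, under common bonuses of size $1/5$, the branching is $(3,K)$ and almost surely*
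$$|U^n-U|\ge\gamma^{(\alpha')^l n}\quad\text{for all }n\ge n_0.$$
*The number $n_0$ does not depend on the bonuses.*

Thus under FS, for each $\gamma$ and integer $K$, no larger number can replace $\alpha$. The example has $K$ actions and $K$ observations. Hence even the value of $\alpha$ obtained from the default branching is within a factor of two of the best possible for alphabets of this size.

### 6.2 The Period

If $\gamma^d\ge1/2$, the future is heavy enough to cancel the current bonus exactly.

**Theorem 3 (Optimal Period).** *If $\gamma^d\ge1/2$, there is a type of level 1, with $N=1$, for which $U^n$ diverges under every bonus whose entries are less than $(1-\gamma)/4$ in absolute value.*

### 6.3 Unperturbed Problems

Call a type *finitely presented* if its hierarchy has rational data and finitely supported beliefs, and all its models are intentional. Let $\emptyset^{(l)}$ denote the $l$-th Turing jump, so that $\emptyset^{(1)}$ is the halting problem.

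**Theorem 4 (Computability).** *Fix a rational $\gamma\in(0,1)$ and $l\ge1$.*

*(a) The value of a finitely presented type of level $l$ can be computed to any accuracy with an oracle for $\emptyset^{(l)}$.*

*(b) From a $\Pi^0_l$ sentence of arithmetic one can compute a finitely presented type of level $l$ with actions $\{0,1\}$ and the following property. If the sentence is true, the value is 2 and the optimal first action is 1. If it is false, the value is 1 and the optimal first action is 0. The other first action loses 1.*

*(c) If $\gamma^d>1/2$, the type can be chosen so that (b) holds under all common bonuses with entries less than $1/2$ in absolute value.*

In particular, no algorithm finds the value, or a plan, to within $1/3$ of optimal. For $l\ge2$, no algorithm even produces a sequence converging to the value on every instance. By the limit lemma (Shoenfield, 1959), such an algorithm would put a $\Pi^0_2$-complete set in $\Delta^0_2$.

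## 7. Example: Multi-agent Tiger Game

In the tiger game of Gmytrasiewicz and Doshi (2005), each agent has three actions and six observations, so we may take $K=18$. Let $\gamma=0.9$, for which the period $d=7$ suffices. With finitely supported beliefs, Theorem 1 gives $\alpha=\log(10/9)/\log20\approx0.035$.

Every observation in this game has probability at least $p=0.0075$. The theorem therefore also covers continuous beliefs, such as the uniform prior over the other agent's belief, with $\alpha\approx0.013$. If each agent is slightly unsure of the other's rewards, in the sense of private bonuses, nested value iteration converges uniformly over beliefs at every level. These exponents are worst-case guarantees, and the game itself may converge faster.

## 8. Conclusions

We extended the convergence theorem for I-POMDPs to the computation in which every level is approximate. Under a small perturbation, the number of iterations needed is logarithmic in the reciprocal of the error and exponential in the level, and the exponential dependence is unavoidable. Without a perturbation, each level costs one Turing jump.

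Several questions remain. We do not know the best dependence on $p$ under PO. Our proof needs the bonuses at different levels to be independent. Also, Theorem 3 concerns bonuses on actions, and leaves open whether perturbing the whole reward table makes the counter unnecessary when $\gamma\ge1/2$.

## Appendix A. Proofs

By induction on the level, all values below are limits of finite maxima of ratios of integrals of Borel functions. Values, policies and the times $\tau_m$ are therefore jointly Borel in the type and the bonuses.

*Proof of Lemma 1.* Let $h$ have length $t$. Fix all entries of the bonus except $\xi=c(t\bmod d,a)$. The return of any plan after $h$ is affine in $\xi$. Its slope is at least 1 if the plan starts with $a$. If the plan starts with $a'$, the slope is at most $\gamma^d+\gamma^{2d}+\dots=1-\Delta$.

Taking suprema over plans, we see that raising $\xi$ by $u>0$ raises $Q(h,a)-Q(h,a')$ by at least $\Delta u$. So the event confines $\xi$ to an interval of length at most $2x/\Delta$. The density of $\xi$ is $1/(2\sigma)$. □

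*Proof of Lemma 2.* Fix a plan. Couple the two processes so that they draw the same $(s,m)$ and agree until the other agent acts at time $\tau_m$. Their returns then differ by at most $2W\gamma^{\tau_m}$. Since $\int\gamma^{\tau_m}db\le X_\theta$, part (a) follows.

For (b), take a plan that plays the actions of $h$, then $a$, and then continues arbitrarily. In the two processes, let $I,I'$ be the indicators that the observations of $h$ occur, and let $G,G'$ be the returns from time $t$. If $\tau_m\ge t$, then $I=I'$ and $|G-G'|\le2W\gamma^{\tau_m-t}$.

Under FS, $X_\theta<\gamma^t$ implies $\tau_m>t$ throughout the support. So $I=I'$ and $|G-G'|\le2WX_\theta\gamma^{-t}$ surely.

Under PO, $EI$ and $EI'$ are both at least $p^t$. Since $\gamma^{\tau_m-t}>1$ when $\tau_m<t$, we have
$$E|I-I'|\le X_\theta\gamma^{-t},\qquad E|IG-I'G'|\le2WX_\theta\gamma^{-t}.$$
Therefore
$$\left|\frac{E[IG]}{EI}-\frac{E[I'G']}{EI'}\right|\le\frac{E|IG-I'G'|+W\,E|I-I'|}{EI}\le3WX_\theta(p\gamma)^{-t}.$$
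In both cases, taking suprema over the continuation proves (b). □

*Proof of Theorem 1.* Put $B=3WJA_{max}^2/(\sigma\Delta)\ge1$ and $\Lambda=K/p\ge2$. Let $m$ be a nested type, and condition on everything except its own bonus. This fixes $X_m$, the possible histories and their equivalence classes. We claim that

$$\Pr(\tau_m=t)\le y\,(\Lambda/\gamma)^t,\qquad\text{where } y=B(\eta+X_m). \tag{7}$$

If $X_m\ge\gamma^t$, the right side is at least 1. Otherwise, suppose $\pi'_m$ and $\pi_m$ differ at a history $h$ of length $t$. By Lemma 2(b), $h$ is possible in both processes, for otherwise both policies would be uniform. Either two actions maximize $Q_m(h,\cdot)$, or $\pi'_m$ uses an action that does not maximize it. By Eq. 2 and Lemma 2(b), in either case there are $a\ne a'$ with
$$|Q_m(h,a)-Q_m(h,a')|\le2W\eta\gamma^{-t}+6WX_m(p\gamma)^{-t}\le6W(\eta+X_m)(p\gamma)^{-t}.$$
This last event depends on $h$ only through its class. Summing Lemma 1 over at most $JK^t$ classes and $A_{max}^2/2$ pairs gives Eq. 7.

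Suppose $y\le1$, and let $u\ge0$ be the real number with $y(\Lambda/\gamma)^u=1$. Then $y\Lambda^u=\gamma^u=y^\alpha$. Under the same conditioning,

$$E\,\gamma^{\tau_m}\le\sum_{0\le t<u}y\Lambda^t+\gamma^u\le2y\Lambda^u+\gamma^u=3y^\alpha. \tag{8}$$

For $y>1$ the bound $E\gamma^{\tau_m}\le3y^\alpha$ is trivial.

Now remove the conditioning. Let $z_{-1}=\eta$. For $0\le k<l$, let $z_k$ be the larger of $\eta$ and the supremum of $E\gamma^{\tau_m}$ over the nested types of level at most $k$. Here the supremum ranges over the unperturbed types, and the expectation is over their bonuses.

A type $m$ of level at most $k$ has $EX_m\le Nz_{k-1}$. This follows by linearity under FS and by Fubini's theorem under PO. With private bonuses, the integral defining $X_m$ already averages over the bonuses of its models. Eq. 8 and Jensen's inequality give
$$z_k\le3(2BNz_{k-1})^\alpha\le6BN\,z_{k-1}^\alpha.$$
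Hence $z_{l-1}\le(6BN)^{1/(1-\alpha)}\eta^{\alpha^l}=C\eta^{\alpha^l}$, and so $EX_\theta\le NC\eta^{\alpha^l}$. Lemma 2(a) now gives Eq. 4.

For nested value iteration take $\eta=\gamma^n$. For any plan, its $n$-step return against the $\pi^n_m$ and its full return against the $\pi_m$ differ by at most $W\gamma^n+2WX_\theta$. This bounds $|U^n-U|$. Since $\pi^n_\theta$ maximizes the first of these returns, twice the same quantity bounds its loss. Taking expectations finishes the proof. □

*Proof of Corollary 1.* By Eq. 5 and Markov's inequality, the probability that $|U^n-U|>n^2\gamma^{\alpha^ln}$ is $O(n^{-2})$. The Borel–Cantelli lemma, applied for $\sigma=1,2,\dots$, gives the first claim.

If $\gamma<1/2$, take $d=1$. Adding bonuses then translates the vector of reward tables. Every vector is moved out of the exceptional set by almost every such translation. By Fubini's theorem and translation invariance, the exceptional set is null. □

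*Proof of Theorem 2.* Let $L\ge d+2$ be a multiple of $d$, and put
$$\nu=L-d-1,\qquad D=K^\nu,\qquad\rho=\gamma^L/2,\qquad\beta=\frac{\log(1/\rho)}{\log(D/\rho)}<1.$$
As $L\to\infty$, $\beta$ tends to $\log(1/\gamma)/\log(K/\gamma)$. Fix $L$ with $\beta<\alpha'$.

**Construction.** Actions and observations are $0,\dots,K-1$. Round $r\ge1$ occupies the times $(r-1)L,\dots,rL-1$. Its first $\nu$ steps are *digit steps*. The next step is the *lower test*, and the last is the *upper test*. Both tests occur at times congruent to $d-1$ modulo $d$.

There is one type at each level $0,\dots,l$. Each type above level 0 is certain that the other agent has the type one level below. The frames are as follows, where the *owner* is the agent whose frame is described.

- *Digits.* At a digit step, the owner's action is delivered to the other agent, and the owner receives an independent uniform digit. At other steps both receive 0. The state has an inbox for each agent, and each agent observes only its own inbox.
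- *Register.* A hidden register $Y$ starts blank. When the owner receives $x$ at a digit step, a blank register takes the permanent value $x/(K-1)$ with probability $(K-1)/K$.
- *Tests.* Action 1 means *yes* and pays $1/2-Y$. A blank is read as 0 at a lower test and as 1 at an upper test. All other actions mean *no*. Action 0 pays 0 and the rest pay $-1$, so the rest are never optimal.
- *Alarm.* An agent *passes* a round if it says yes at the lower test and no at the upper test. An alarm goes on permanently at the end of the first round that the other agent fails. At level 0 it never goes on. Each step with the alarm on costs the owner $P$.
- *Loan.* A yes at an upper test pays an additional 1. A hidden bit $Z$ starts at 0. After each upper test it is replaced, with probability $1/2$, by the indicator that the owner said yes. At each upper test with the alarm off, the owner is charged $wZ$, where $w=(1-\rho)/\rho$.

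At level $l$ we replace all these rewards by a cost of 1 for each step with the alarm on. At the other levels, the rewards apart from the alarm cost are bounded in absolute value by $2+w$, bonuses included. Choose $P>2(2+w)\gamma^{-L}$.

For $k<l$ put $\xi_k=1/2+c_k(d-1,1)-c_k(d-1,0)$. This lies in $(0,1)$ and is almost surely irrational, which we assume. Let $x_1,x_2,\dots$ be the digits received, and put $y_r=\sum_{u\le r\nu}x_uK^{-u}$. Given these digits, the register has mean $y_r$ at the lower test of round $r$ and mean $y_r+D^{-r}$ at the upper test.

The owner's answers affect neither the observations nor the alarm. At the lower test, the advantage of yes over no is therefore $\xi_k-y_r$. At the upper test, changing no to yes while keeping the rest of a plan raises the probability that $Z=1$ in round $r+u$ by $2^{-u}$. The change in return is

$$\xi_k-y_r-D^{-r}+e,\qquad e=1-w\sum_{u\ge1}\rho^u\Pr(\text{round }r+u\text{ is charged}\mid h). \tag{9}$$

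Here a round is *charged* if its upper test lies within the horizon and the alarm is off. If all later rounds are charged, then $e=0$. If no round after $s\ge r$ is charged, then $e\ge\rho^{s-r}$.

**Exact solution.** We show by induction on $k<l$ that the agent of level $k$ passes round $r$ exactly when $y_r<\xi_k<y_r+D^{-r}$. This condition says that it has received the first $r\nu$ digits of $\xi_k$ in base $K$. At level 0 the claim follows from $e=0$.

Let $k\ge1$. By induction, the alarm stays off as long as the agent sends the digits of $\xi_{k-1}$, and goes on within $L$ steps of the first wrong digit. Sending a first wrong digit thus returns at most $(2+w-\gamma^LP)/(1-\gamma)$. Continuing correctly returns at least $-(2+w)/(1-\gamma)$, which is more. So the agent sends only correct digits, and does so after either answer to a test. Hence $e=0$ for the optimal continuations, and the claim follows. The agent of level $l$ can also avoid the alarm forever, so $U=0$.

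The same description bounds the branching. For any bonus of the owner, $Q(h,\cdot)$ is determined by the length of $h$, the digits received, the answers at upper tests, and which of three cases holds. The cases are that no wrong digit has been sent, that the first was sent in the current round, and that it was sent earlier. This gives at most $3K^t$ classes of length $t$.

**Nested value iteration.** Let $n\ge L$. Put $s_0=\lfloor n/L\rfloor$ and $s_{k+1}=\lfloor\beta s_k\rfloor+1\le s_k$. We show by induction on $k<l$ that, under $\pi^n$, the agent of level $k$ fails round $r=s_{k+1}$ whatever digits it receives.

In its problem no round after $s_k$ is charged, under any plan. For $k=0$ this is due to the horizon. For $k\ge1$ it is due to the alarm and the inductive hypothesis. Since $r>\beta s_k$, Eq. 9 has $e\ge\rho^{s_k-r}>D^{-r}$. If $\xi_k<y_r$, the agent says no at the lower test. If $\xi_k\ge y_r$, the change in Eq. 9 is positive for every continuation, and it says yes at the upper test. Either way it fails.

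At level $l$ the alarm is therefore on at time $Ls_l\le\beta^ln+L/(1-\beta)$, under every plan. For large $n$ this time is less than both $n$ and $(\alpha')^ln$. Then $U^n\le-\gamma^{(\alpha')^ln}$. □

*Proof of Theorem 3.* Put $\Gamma=\gamma^d$ and $q=(1-\Gamma)/\Gamma\in(0,1]$, so that

$$\sum_{u\ge1}\Gamma^uq^{u-1}=\frac{\Gamma}{1-\Gamma q}=1. \tag{10}$$

Add a *repayment period* to the example of Section 3.2. It includes time $d$, and extends from each multiple of $d$ to the next with probability $q$. Agent $j$ observes whether the current step is a repayment step. At such a step it loses 1 if it repeats its first action, so it plays the opposite action.

Over $n$ steps, the bonuses then change the advantage of first action 1 by
$$\big(c(0,1)-c(0,0)\big)\Big(1-\sum_{u\ge1,\ ud<n}\Gamma^uq^{u-1}\Big).$$
By Eq. 10, the second factor lies between 0 and $\gamma^n/(1-\gamma)$. The product is thus less than $\gamma^n/2$ in absolute value, and cannot change the sign of Eq. 1. So $U^n$ still alternates between 0 and 1. □

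*Proof of Theorem 4.* **Part (a).** Suppose the policies below level $k$ are computable from $\emptyset^{(k)}$, which is vacuous for $k=0$. Their probabilities are rational. With this oracle we can decide whether a history is possible at level $k$, and approximate $Q$ and $U$ by truncation against the exact policies. The statement that an action is not optimal is then semidecidable relative to $\emptyset^{(k)}$. So the policies at level $k$ are computable from $\emptyset^{(k+1)}$, and induction gives (a).

**Part (b).** By the Davis–Putnam–Robinson–Matiyasevich theorem, every computably enumerable relation can effectively be written as $\exists y\,f(x,y)=0$, where $f$ is an integer polynomial and the variables range over positive integers (Matiyasevich, 1993). So we can compute $f(x_{l-1},\dots,x_1,y_1,\dots,y_r)$, with $r\ge1$, such that the given sentence is equivalent to $\Phi_{l-1}$, where
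$$\Phi_0\equiv\neg\exists y\ f(x,y)=0,\qquad\Phi_k\equiv\neg\exists x_k\ \Phi_{k-1}.$$
The free variables of $\Phi_k$ are $x_{l-1},\dots,x_{k+1}$.

Consider a game in which one bit is announced to both agents at each step. The game has turns $l-1,\dots,0$, in this order. Turn $k\ge1$ is the block $1^{x_k}0$, and turn 0 is $1^{y_1}0\cdots1^{y_r}0$. The game ends after the last block, or as soon as a block begins with 0. A turn that begins with 0 is a *resignation*. Finitely many states suffice to track the current block and whether it has just begun.

In the frame of level $k<l$, the bit is a fair coin before turn $k$, the owner's action during turn $k$, and the other agent's action afterwards. For $k\ge1$, the type is certain that the other agent has the type of level $k-1$. Its only reward is 1 if turn $k-1$ is a resignation.

For level 0 we add a hidden register. Let $z$ be the vector counting the ones in each block so far. Let $v(z)$ be the row vector of all monomials in $z$ of degree at most $2\deg f$. By the binomial theorem, incrementing the $u$-th coordinate of $z$ multiplies $v(z)$ by a fixed nonnegative integer matrix $F_u$. Choose a rational $\kappa>0$ such that every $\kappa F_u$ has row sums at most 1.

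The register holds a monomial, initially the constant one. At each 1 in block $u$ it moves according to $\kappa F_u$, with the remaining probability going to an absorbing sink. Given the announced bits, it holds the monomial $\mu$ with probability $\kappa^{|z|}\mu(z)$, where $|z|$ is the sum of the coordinates. When the last block closes with all coordinates positive, level 0 receives the coefficient of the current monomial in $1-2f^2$, or 0 in the sink. This is its only reward, and its conditional mean is

$$\kappa^{|z|}\big(1-2f(z)^2\big). \tag{11}$$

This is positive at a root of $f$ and negative elsewhere.

We claim that, at the start of turn $k$, the agent of level $k$ resigns with probability $1/2$ if $\Phi_k$ holds for the announced numbers, and with probability 0 otherwise. All such announcements are possible for it, since it regards the earlier bits as coins. Resigning is worth 0. Playing 1 is worth at least 0, since the agent may play 1 forever. It remains to show that playing 1 is worth more than 0 exactly when $\Phi_k$ fails.

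For $k=0$ this follows from Eq. 11. For $k\ge1$, playing 1 has positive value exactly when some $x_k\ge1$ makes the other agent resign with positive probability. By induction, this says $\exists x_k\,\Phi_{k-1}$. The claim follows.

The type of level $l$ is certain of the type of level $l-1$, and is rewarded only at time 0. Action 0 pays 1. Action 1 pays 4 if the other agent plays 0, and nothing otherwise. So action 1 is worth 2 if the sentence is true and 0 if it is false.

**Part (c).** Let the game advance only at *live* steps, the first of which is time 0. Each live step is followed by a repayment period as in the proof of Theorem 3. The first multiple of $d$ after that period is live again. Since $\gamma^d>1/2$ gives $q<1$, every period ends almost surely. This schedule is independent of the play, is observed by both agents, and continues after the game ends. At a repayment step, an owner of level below $l$ loses 1 if it repeats its last live action. Actions at steps that are not live have no lasting effect.

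An optimal plan therefore plays the opposite action at every repayment step. By Eq. 10, a live action $a$ at time $t$ and its repayments together earn the expected discounted bonus $\gamma^t(c(0,a)+c(0,1-a))$, which does not depend on $a$. The bonuses at times not divisible by $d$ contribute a constant.

So at a live step, $Q(h,a)$ is a term independent of $a$ plus the optimal discounted reward from the game. The argument for (b) used only the signs of the game's conditional expected rewards, and the delays do not change these signs. The claim about resignations, and with it the conclusion, still holds. □
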